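\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Non-binary LDPC codes over large fields approach the AWGN capacity under LP decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate lost to pseudocodewords under linear programming (LP) decoding of $q$-ary LDPC codes is examined. On any memoryless channel with input alphabet $\F_q$ and positive transition densities, cosets of suitably weighted LDPC codes are shown to come within $O(V/\ln q)$ of the uniform-input mutual information, where $V-2$ is the second moment of the information density. On the AWGN channel at a fixed signal-to-noise ratio, the loss is therefore $O(1/\ln q)$ for $q$-PSK and $q$-PAM, and with unequally spaced PAM the rates tend to the Shannon capacity. On the $q$-ary symmetric channel with a fixed error probability, the loss does not vanish as $q$ grows, whatever linear code and parity-check matrix are used. For large $q$ and $4\le V\le\ln^2q$, the order $V/\ln q$ is optimal in the worst case over channels.
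\end{abstract}

\section{Introduction}

A decoder that works locally on the constraint graph of a low density parity check (LDPC) code cannot tell the graph from its finite covers. The codewords of these covers, called pseudocodewords, compete with the transmitted word \cite{kv03}, and they determine exactly when linear programming (LP) decoding fails \cite{fwk,fsbg}. Motivated by coded modulation, Kelley, Sridhara and Rosenthal \cite{ksr} studied the pseudocodeword weights of $q$-ary LDPC codes on the $q$-ary symmetric channel and the additive white Gaussian noise (AWGN) channel. Their lower bounds, like those in \cite{sf}, reduce to binary inequalities and show no benefit from a larger alphabet. This leaves open whether a larger alphabet can remove the loss that pseudocodewords cause.

For binary regular LDPC codes on the binary symmetric channel, the LP threshold is at most the reciprocal of the check degree \cite{vk06}. Limits on what spatial coupling and redundant checks can add are proved in \cite{bgu,ba}. Feldman and Stein \cite{fs} reached the capacity of binary-input symmetric channels with bounded log-likelihood ratios by LP decoding, but their constraint nodes are long block codes rather than parity checks. For non-binary codes, LP decoding is known to correct a positive fraction of errors \cite{sk,apte}. Capacity has been reached by non-binary LDPC codes under maximum-likelihood decoding \cite{bb}, and by lattices built from them under lattice decoding \cite{dzb}. To our knowledge, no LDPC codes with single parity-check constraints were known to approach the AWGN capacity under LP decoding.

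In this paper, we construct such codes. Let $\imath$ be the information density of a memoryless channel with uniform input on $\F_q$ and positive transition densities. Our main result, Theorem~\ref{main}, is that cosets of LDPC codes achieve the rate
\[ \E[\imath]-c_0\,\frac{2+\E[\imath^2]}{\ln q} \]
in nats per channel use, where $c_0$ is an absolute constant. The decoder is the LP decoder of \cite{fsbg}, with unmodified log-likelihoods. On the AWGN channel at a fixed signal-to-noise ratio, a field of size $\exp(O(1/\epsilon))$ thus suffices for a gap $\epsilon$ to capacity. The other channel of \cite{ksr} behaves in the opposite way. On the $q$-ary symmetric channel with a fixed error probability and large $q$, every linear code loses a fixed fraction of the capacity, even if all dual codewords are used as checks.

The construction is a concatenation, as in \cite{fs}. It uses random cosets as in \cite{bb} and the multiplicative repetition of \cite{kdps}. Repetition alone provides inner blocks of length about $\ln q$, for which the noise fluctuations are of relative order $1/\sqrt{\ln q}$. To do better, we use a cycle-free inner graph of length about $\ln^2q$ that acts as a $q$-state convolutional code, in the spirit of \cite{vit}. Its error events are then handled by a separate outer code at each length scale.

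The following section proves a tree-based bound for binary graphs with random costs. Section III gives the upper bound on the $q$-ary symmetric channel, then the main theorem, and then the results for the AWGN channel. Section IV summarizes the paper and states what remains open.

\section{Binary LDPC codes}

\begin{definition}
The fundamental cone $\mathcal K(G)$ of a constraint graph $G$ is the set of nonnegative vectors $\omega$, indexed by the variable nodes, such that
\begin{equation}
\omega_v\le\sum_{v'\in c\setminus v}\omega_{v'}
\label{cone}
\end{equation}
for every check $c$ and every neighbor $v$ of $c$.
\end{definition}

The next lemma is a variant of the girth arguments of \cite{kv06,ads}, adapted to costs that are nearly always equal to a small positive constant.

\begin{lemma}\label{outer}
{\em Let $G$ have $N$ variable nodes of degree $3$, checks of degree $k\ge2$, and girth larger than $4D$. Let the $A_v$ be independent copies of a nonnegative random variable $A$. Suppose that $\tau,\rho>0$ and an integer $1\le r\le D$ satisfy
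\begin{equation}
\E e^{\rho A}\le1+(4k)^{-r},\qquad 2^r\rho\tau\ge\ln(8k^2).
\label{cond}
\end{equation}
Then, with probability at least $1-3N2^{-2^{D-r}}$, every nonzero $\omega\in\mathcal K(G)$ satisfies $\sum_v(\tau-A_v)\omega_v>0$.}
\end{lemma}

\begin{IEEEproof}
On each edge $(v,c)$, put $M^0_{v,c}=A_v$ and
\[ M^{t+1}_{v,c}=A_v+\sum_{c'\ni v,\ c'\ne c}\ \max_{v'\in c'\setminus v}M^t_{v',c'}. \]
If the numbers at a check are $M_1\ge M_2\ge\dots\ge M_k$, then
\[ \sum_v\omega_v\Big(\max_{v'\ne v}M_{v'}-M_v\Big)\ge\Big(\sum_{v\ge2}\omega_v-\omega_1\Big)(M_1-M_2), \]
which is nonnegative by (\ref{cone}). Hence $B_t=\sum_{(v,c)}\omega_vM^t_{v,c}$ satisfies $B_{t+1}\ge2B_t$, and $B_D\ge3\cdot2^D\sum_vA_v\omega_v$. It therefore suffices that $M^D_{v,c}<2^D\tau$ on all $3N$ edges.

Let $z_t=\E\exp(\rho M^t_{v,c})$. By the girth assumption, the terms in the recursion are independent for $t<D$. Thus
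\[ z_{t+1}\le z_0\big(1+(k-1)(z_t-1)\big)^2. \]
If $z_0,z_t\le1+\varphi$ with $\varphi\le1/(4k)$, this gives $z_{t+1}\le e^{2k\varphi}\le1+4k\varphi$. So $z_r\le2$ by (\ref{cond}). For $t\ge r$ we use $2k^2z_{t+1}\le(2k^2z_t)^2$, which gives $z_D\le(4k^2)^{2^{D-r}}$. By Markov's inequality and (\ref{cond}),
\[ \Pr(M^D_{v,c}\ge2^D\tau)\le\big(4k^2e^{-2^r\rho\tau}\big)^{2^{D-r}}\le2^{-2^{D-r}}. \]
A union bound completes the proof.
\end{IEEEproof}

By \cite[Appendix C]{gal}, for every $k\ge4$ there is a constant $C_k$ such that, for every $D\ge1$, a graph as in the lemma exists with $N\le C_k^D$.

\section{Non-binary LDPC codes}

Let $\mathcal C$ be a linear code of length $n$ over $\F_q$, given by a parity-check matrix. The nonzero entries of the matrix are the edge weights of its constraint graph. Unlike in \cite{ksr}, they need not be unity. We write $Q=\ln q$ and $z_+=\max(z,0)$.

\subsection{Pseudocodewords and achievable rates}

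A codeword in a finite cover of the graph defines a pseudocodeword $F=(f_{i,z})$, where $f_{i,z}$ is the fraction of the copies of variable $i$ that take the value $z\in\F_q$. By \cite{fsbg}, the pseudocodewords are exactly the rational points of the LP polytope. This polytope consists of the matrices $F$, with probability vectors as rows, such that every check has a distribution on its solutions with marginals given by $F$. The vector $\omega_i=1-f_{i,0}$ satisfies (\ref{cone}), since no check of a cover can have exactly one nonzero neighbor \cite{ksr,sf}.

Consider a memoryless channel with transition densities $W(y|z)>0$, $z\in\F_q$. A word ${\bf c}+{\bf d}$ is sent, where ${\bf c}$ is uniform on $\mathcal C$ and ${\bf d}$ is fixed. The cost of $F$ is
\[ -\sum_i\sum_z f_{i,z}\ln W(y_i|z+d_i). \]
LP decoding succeeds if ${\bf c}$ is the only pseudocodeword of least cost.

\begin{definition}
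A rate $R$ is {\em LP-achievable} if there are constraint graphs over $\F_q$ of bounded degree, with $n\to\infty$ and $Q\dim\mathcal C\ge Rn$, and vectors ${\bf d}$, for which the probability of success tends to one.
\end{definition}

For a uniform input $U$ with output $Y$, put
\[ \imath=\ln\frac{W(Y|U)}{q^{-1}\sum_zW(Y|z)},\quad I=\E\imath,\quad V=2+\E\imath^2. \]
Note that $\E e^{-\imath}=1$, $I^2\le V$ and $2I\le V$.

\subsection{Upper bound on the $q$-ary symmetric channel}

This channel replaces a symbol, with probability $p$, by a uniformly chosen different symbol. Put $\beta=1-p$. The capacity is at least $\beta Q-\ln2$. The proof below extends the constant pseudocodeword of \cite{vk06}, and then uses Gallager's observation \cite{gal} that short checks cost rate.

\begin{theorem}\label{qsc}
{\em Fix $q$ and $0<p<1-1/q$. Consider linear codes over $\F_q$, or cosets of them, with $n\to\infty$ and arbitrary parity-check matrices. If LP decoding succeeds with probability bounded away from zero, then
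\[ \limsup\frac{\dim\mathcal C}{n}\le\beta-\frac p2\,\beta^{2/p}. \]
If $\beta\le1/16$, then also $\limsup\dim\mathcal C/n\le0.98\,\beta$.}
\end{theorem}

\begin{IEEEproof}
By symmetry, assume that ${\bf c}={\bf d}={\bf 0}$. Let $S=\{i:y_i\ne0\}$. Minimizing the cost amounts to minimizing the distance $\sum_i(1-f_{i,y_i})$.

Divide the coordinates that are not identically zero on $\mathcal C$ into classes of proportional coordinates, and choose a representative of each class. For a class $E$, consider the dual codewords that are supported on representatives and involve the representative of $E$. Let $w_E$ be their least weight, capped at $\lceil\sqrt n\rceil$, and equal to the cap if there are none. Then $w_E\ge3$ for $n\ge9$. Put $\eta_E=(w_E-2)/2$ if $E\subseteq S$, and $\eta_E=0$ otherwise.

Let $\epsilon=2/n$, and define $F$ as follows. The representative $i$ of $E$ is drawn uniformly from $\F_q$ with probability $\epsilon$, is set to $y_i$ with probability $\epsilon\eta_E$, and is set to zero otherwise. The other coordinates are determined by the representatives.

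We verify that $F$ is a pseudocodeword. Written in terms of the representatives, any check is either trivial or has a weight $w\ge3$. In the second case, $\eta_E\le(w-2)/2$ for the $w$ classes involved. With probability $1-\epsilon w/2$, set their representatives to zero. Otherwise, choose a uniformly random pair of them. Set each remaining one to $y_i$ with probability $2\eta_E/(w-2)$, and to zero otherwise. Then draw one member of the pair uniformly and solve the check for the other, which is also uniform. This gives the required marginals. Representatives that are not involved are drawn independently.

Passing from ${\bf 0}$ to $F$ increases the distance by at most $\epsilon(n-|S|-\sum_E\eta_E)$. So success requires $\sum_E\eta_E\le n-|S|$. The $\eta_E$ are independent and lie in $[0,\sqrt n]$, so the variance of their sum is at most $\sqrt n$ times its mean. Chebyshev's inequality now gives
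\begin{equation}
\sum_Ep^{|E|}(w_E-2)\le2\beta n+o(n).
\label{short}
\end{equation}

Success also requires that no nonzero codeword be supported in $S$. Equivalently, the columns of a generator matrix outside $S$ must have rank $\dim\mathcal C$. This rank changes by at most one with each coordinate, so its variance is at most $n$. Hence $\dim\mathcal C$ is at most its expectation plus $o(n)$. To bound the expectation, give the coordinates independent uniform times in $[0,1]$, and insert those with time at most $\beta$ in order.

Put $w_i=w_E$ if $E=\{i\}$ is a class, and $w_i=2$ for all other $i$. By (\ref{short}), the average of the $w_i$ is at most $2/p+o(1)$. Unless $w_i$ equals the cap, column $i$ is in the span of at most $w_i-1$ other columns. It then raises the rank with probability at most
\[ \int_0^\beta(1-s^{w_i-1})\,ds=\beta-\frac{\beta^{w_i}}{w_i}. \]
At the cap, this bound holds up to $o(1)$. Since $\beta^w/w$ is convex and decreasing in $w$, the first claim follows.

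Now let $\beta\le1/16$. A class with $|E|\le1/(8\beta)$ has $p^{|E|}\ge7/8$. By (\ref{short}), these classes contain at most $2n/7+o(n)$ coordinates. Any other nonzero column is proportional to at least $1/(16\beta)$ others, so it raises the rank with probability at most $\int_0^\beta e^{-s/(16\beta)}ds<0.97\beta$. The second claim follows from $2/7+0.97\cdot5/7<0.98$.
\end{IEEEproof}

\begin{remark}
List message passing does approach the capacity of this channel for large $q$ \cite{zp}. Theorem~\ref{qsc} therefore does not extend to all iterative decoders.
\end{remark}

\subsection{Codes built from trees}

Let $\mathcal B$ be a code of length $n_0$ whose constraint graph is a tree, with no coordinate identically zero. Independently for each coordinate $i$, draw a uniform multiplier $g_i\in\F_q^*$ and an independent uniform input $U_i$ with output $Y_i$. For ${\bf v}\in\mathcal B$, put
\[ \lambda({\bf v})=\sum_i\ln\frac{W(Y_i|U_i)}{W(Y_i|U_i+g_iv_i)}. \]
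Let $\imath_i$ be the information density at coordinate $i$, and let $\E_g$ denote expectation over the multipliers only. If $v_i\ne0$, then
\begin{equation}
\E_g\frac{W(Y_i|U_i+g_iv_i)}{W(Y_i|U_i)}=\frac{qe^{-\imath_i}-1}{q-1}.
\label{first}
\end{equation}

\begin{lemma}\label{glue}
{\em For each $\alpha$ in a finite set, let $i(\alpha)$ be a coordinate of $\mathcal B$, let $k_\alpha\ge4$ be even, let $\tau_\alpha>0$, and let $A_\alpha\ge0$ be a function of $(g_i,U_i,Y_i)_i$. Assume that (\ref{cond}) holds for each $\alpha$, with some $\rho_\alpha$ and $r_\alpha$. Assume also that every nonzero ${\bf v}\in\mathcal B$ is nonzero at some $i(\alpha)$ and satisfies
\begin{equation}
\lambda({\bf v})\ge\sum_{\alpha:\ v_{i(\alpha)}\ne0}(\tau_\alpha-A_\alpha).
\label{dom}
\end{equation}
Then the rate $(\dim\mathcal B-\sum_\alpha3/k_\alpha)Q/n_0$ is LP-achievable. The error probability is at most $\exp(-n^c)$ for some $c>0$, and each transmitted symbol is uniform on $\F_q$.}
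\end{lemma}

\begin{IEEEproof}
Let $D$ be large. For each $\alpha$, take a $(3,k_\alpha)$-regular graph $G_\alpha$ of girth larger than $4D$. By taking disjoint unions, we may assume that they all have the same number $N\le C^D$ of variable nodes, where $C$ does not depend on $D$.

Take $N$ copies of the tree, and impose the checks of $G_\alpha$ on the $N$ copies of coordinate $i(\alpha)$. In each new check, half of the edge weights are $1$ and half are $-1$. The resulting code $\mathcal C_0$ has dimension at least $N(\dim\mathcal B-\sum_\alpha3/k_\alpha)$. It contains the $N$-fold repetition of each word of $\mathcal B$, so none of its coordinates is identically zero.

Obtain $\mathcal C$ from $\mathcal C_0$ by multiplying each coordinate by an independent uniform $g_i\in\F_q^*$. This changes only the edge weights. Choose ${\bf d}$ uniformly. The channel inputs are then independent, uniform, and independent of the multipliers. Hence the $N$ trees carry independent copies of $\lambda$ and of $(A_\alpha)_\alpha$. Denote the latter by $A_{\alpha,\ell}$, $1\le\ell\le N$.

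Take a codeword in a finite cover, subtract the lift of ${\bf c}$, and divide by the multipliers. Let $\omega_{\alpha,\ell}$ be the fraction of nonzero values above coordinate $i(\alpha)$ of tree $\ell$. Then $(\omega_{\alpha,\ell})_\ell\in\mathcal K(G_\alpha)$. A cover of a tree is a disjoint union of copies of it, and each copy carries a word of $\mathcal B$. Averaging (\ref{dom}) over these copies shows that the cost of the pseudocodeword exceeds that of ${\bf c}$ by at least
\[ \sum_\alpha\sum_\ell(\tau_\alpha-A_{\alpha,\ell})\,\omega_{\alpha,\ell}. \]
If the pseudocodeword is not ${\bf c}$, some $\omega_{\alpha,\ell}$ is nonzero. So decoding succeeds whenever the conclusion of Lemma~\ref{outer} holds for every $\alpha$.

The error probability is therefore at most $\sum_\alpha3N2^{-2^{D-r_\alpha}}$. Since $n\le n_0C^D$, this is at most $\exp(-n^c)$ for large $D$. Some fixed choice of the multipliers and of ${\bf d}$ does at least as well as the average.
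\end{IEEEproof}

\subsection{Lower bound on an arbitrary channel}

\begin{theorem}\label{main}
{\em There is an absolute constant $c_0$ such that, for every prime power $q$ and every channel as in Section III-A, every positive rate
\[ R\le I-c_0\,\frac{V}{\ln q} \]
is LP-achievable. The variable degrees are $O(\ln\ln q)$ and the check degrees are at most $\ln^2q$. The error probability is at most $\exp(-n^c)$, where $c>0$ depends on $q$ and the channel.}
\end{theorem}

\begin{IEEEproof}
Let $K\ge4$ be an absolute constant, to be fixed in Step 4, and put $c_0=6K^2+3$. The letter $C$ denotes absolute constants that do not depend on $K$. We may assume that $I\ge c_0V/Q$. Then $Q\ge2c_0$ and $Q\ge c_0I$.

\underline{Step 1: The tree.} Put $I_0=I-\ln\frac q{q-1}$, so that $I_0\ge I-1/Q\ge I/2$. Let $m=\lceil Q/(2I_0)\rceil$ and $u=mV$. Then
\[ Q/2\le mI_0\le3Q/4,\qquad Q\le u\le2QV/I. \]
Let $J$ be the largest power of two not exceeding $Q^2/(K^2u)$, a number which is at least $3$. Thus
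\begin{equation}
\frac{QI}{4K^2V}\le J\le\frac{Q^2}{K^2u}\le\frac Q{K^2}.
\label{J}
\end{equation}

Take variables $s_1,\dots,s_J$ and $x_1,\dots,x_{J+1}$ with the checks
\[ x_t=s_t-s_{t-1},\qquad 1\le t\le J+1, \]
where $s_0=s_{J+1}=0$. Extend each variable to $m$ equal copies by attaching a path of degree-two checks. The graph is a tree, and its code $\mathcal B$ has dimension $J$ and length $(2J+1)m$.

A {\em run} of a word of $\mathcal B$ is a maximal interval on which $s_t\ne0$. The run $[a,b]$ involves only $s_a,\dots,s_b$ and $x_a,\dots,x_{b+1}$. Different runs involve disjoint variables, so $\lambda$ is additive over runs. Let $\mathcal B_{ab}$ be the set of words whose only run is $[a,b]$, and put
\[ Z_{ab}=\sum_{{\bf v}\in\mathcal B_{ab}}e^{-\lambda({\bf v})}. \]

\underline{Step 2: A first moment.} Let $\sigma_t$ and $\xi_t$ be the sums of $\imath_i-\ln\frac q{q-1}$ over the copies of $s_t$ and of $x_t$, respectively. They are independent, with mean $mI_0$ and variance at most $u$.

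We have $e^{-z}\le1-z+\frac12z^2\max(1,e^{-z})$ for all $z$, and $z^2e^{-z/2}\le3e^{-z}$ for $z\le0$. Since $\E e^{-\imath}=1$, it follows that $\E e^{-\theta\imath}\le\exp(-\theta I+V\theta^2)$ for $0\le\theta\le1/2$. In this range,
\begin{equation}
\E e^{-\theta\sigma_t}=\E e^{-\theta\xi_t}\le\exp(-\theta mI_0+u\theta^2).
\label{mgf}
\end{equation}

Given $s_{t-1}$, at most one value of $s_t$ makes $x_t$ zero. Also $x_{b+1}\ne0$ on $\mathcal B_{ab}$. So (\ref{first}) gives
\begin{align}
\E_gZ_{ab}&\le e^{-\xi_{b+1}}\prod_{t=a}^be^{-\sigma_t}(1+e^{Q-\xi_t})\nonumber\\
&\le e^{Q/8-\xi_{b+1}}\prod_{t=a}^b\Gamma_t,
\label{Z}
\end{align}
where $\Gamma_t=e^{-2u/Q-\sigma_t}(1+e^{Q-\xi_t})$. The last step uses $2Ju/Q\le Q/8$.

The $\Gamma_t$ are independent. To bound their moments, note that
\[ (1+e^{Q-\xi_t})^\theta\le2^\theta\big(e^{\theta(Q-\xi_t)}+\theta(\xi_t-Q)_+\big). \]
Since $Q-mI_0\ge Q/4$, we have $(\xi_t-Q)_+\le(\xi_t-mI_0)^2/Q$, whose mean is at most $u/Q$. By (\ref{mgf}) and $u\ge Q$,
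\[ \E(1+e^{Q-\xi_t})^\theta\le\exp\big(\theta(Q-mI_0)+u\theta^2+2\theta u/Q\big). \]
Using (\ref{mgf}) for $\sigma_t$, and $2mI_0\ge Q$, we obtain
\begin{equation}
\E\Gamma_t^\theta\le e^{2u\theta^2},\qquad0\le\theta\le1/2.
\label{gamma}
\end{equation}

\underline{Step 3: The outer codes.} For $0\le j\le\log_2J$, put $T=J2^{-j}$. Say that a run has scale $j$ if its length lies in $[T,2T)$. Every run has a scale, and contains a multiple of the corresponding $T$.

The indices in Lemma~\ref{glue} are the pairs $\alpha=(j,t)$, where $t$ is one of the $2^j$ multiples of $T$ in $[1,J]$. The coordinate $i(\alpha)$ is $s_t$. Let $\mathcal R_\alpha$ be the set of intervals in $[1,J]$ of scale $j$ that contain $t$. Put
\[ k_\alpha=6\cdot4^j,\qquad\tau_\alpha=4^{-j}Q/8, \]
\[ A_\alpha=\max_{[a,b]\in\mathcal R_\alpha}\ \max_{{\bf v}\in\mathcal B_{ab}}\big(Q/4-\lambda({\bf v})\big)_+. \]
Summing geometric series gives
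\begin{equation}
\sum_\alpha\tau_\alpha\le Q/4,\qquad\sum_\alpha3/k_\alpha\le1.
\label{sums}
\end{equation}

Each run of a nonzero ${\bf v}\in\mathcal B$ belongs to some $\mathcal R_\alpha$ with $v_{i(\alpha)}\ne0$, and contributes at least $Q/4-A_\alpha$ to $\lambda({\bf v})$. Different runs give different $\alpha$, and there is at least one run. Together with (\ref{sums}), this proves (\ref{dom}).

\underline{Step 4: The condition (\ref{cond}).} Fix $\alpha=(j,t)$, and put $\rho=1/\sqrt{Tu}$ and $r=2j+1$. Since $u\ge Q\ge64$, and by (\ref{J}),
\[ \rho\le1/8,\qquad\rho Q\ge K2^{j/2}. \]
By the definition of $A_\alpha$ and Jensen's inequality,
\[ \E e^{\rho A_\alpha}-1\le e^{\rho Q/4}\,\E\Big(\sum_{[a,b]\in\mathcal R_\alpha}\E_gZ_{ab}\Big)^\rho. \]
The sum has at most $4T^2$ terms, and $(4T^2)^\rho\le(4T^2)^{1/\sqrt T}\le C$. So (\ref{Z}) yields
\begin{equation}
\E e^{\rho A_\alpha}-1\le Ce^{3\rho Q/8}\,\E[XP_-P_+],
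\label{three}
\end{equation}
where $X=\max_be^{-\rho\xi_{b+1}}$ and
\[ P_-=\max_a\prod_{a\le l<t}\Gamma_l^\rho,\qquad P_+=\max_b\prod_{t\le l\le b}\Gamma_l^\rho. \]
Here $a$ and $b$ range over the integers of $[1,J]$ with $t-2T<a\le t\le b<t+2T$.

By (\ref{gamma}), the successive products of the factors $\Gamma_l^{4\rho}e^{-32u\rho^2}$, taken in either direction from $t$, form a nonnegative supermartingale. There are at most $2T$ factors, and $2T\cdot32u\rho^2=64$. The maximal inequality gives $\Pr(P_\pm^4\ge e^{64}z)\le1/z$, so $\E P_\pm^2\le2e^{32}$.

For $X$, take $\theta=2/\sqrt u$, so that $2\rho/\theta=1/\sqrt T\le1$. By Jensen's inequality and (\ref{mgf}),
\[ \E X^2\le\big(2Te^{-\theta Q/2+4}\big)^{1/\sqrt T}\le Ce^{-\rho Q}. \]
The variables $P_-$ and $P_+$ are independent. Applying the Cauchy--Schwarz inequality in (\ref{three}), we find
\[ \E e^{\rho A_\alpha}-1\le Ce^{-\rho Q/8}\le C\exp(-K2^{j/2}/8). \]
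Moreover, $2^r\rho\tau_\alpha=\rho Q/4\ge K2^{j/2}/4$. On the other hand, $r\ln(4k_\alpha)$ and $\ln(8k_\alpha^2)$ are at most $C(j+1)^2$. Hence one sufficiently large absolute constant $K$ makes (\ref{cond}) hold for all $j$.

\underline{Step 5: The rate.} By Lemma~\ref{glue} and (\ref{sums}), the rate
\[ \frac{(J-1)Q}{(2J+1)m}\ge\frac Q{2m}-\frac{3I}{2J} \]
is LP-achievable. We have $Q/(2m)\ge I_0-2I^2/Q\ge I-3V/Q$, and $3I/(2J)\le6K^2V/Q$ by (\ref{J}). So this rate is at least $I-c_0V/Q$. The check degrees are at most $6J^2\le Q^2$, and the variable degrees are at most $6+3\log_2J$.
\end{IEEEproof}

Call $I$ minus the supremum of the LP-achievable rates the {\em loss} of the channel. The two theorems determine its worst case up to a constant factor.

\begin{corollary}\label{sharp}
{\em Let $q$ be a sufficiently large prime power and let $4\le V_0\le\ln^2q$. The supremum of the loss over all channels with $V\le V_0$ lies between $V_0/(1600\ln q)$ and $c_0V_0/\ln q$.}
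\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{main}. For the lower bound, take the $q$-ary symmetric channel with $\beta=V_0/(16Q^2)$. For large $q$ we have $1/q<\beta\le1/16$, $V\le3+\beta Q^2\le V_0$, and
\[ I\ge\beta Q-\beta\ln(e/\beta)\ge0.99\,\beta Q. \]
By Theorem~\ref{qsc}, the loss is at least $0.01\,\beta Q$.
\end{IEEEproof}

\subsection{The AWGN channel at a fixed signal-to-noise ratio}

Map $\F_q$ to a signal set in one or two dimensions. Let $X$ be a uniform signal point and $Y=X+Z$, where the noise $Z$ has unit variance in each dimension.

\begin{theorem}\label{awgn}
{\em Fix the average signal energy $P>0$. There is a constant $C_P$ such that the following hold for every sufficiently large prime power $q$.

(a) With $q$-PSK or equally spaced $q$-PAM, the rate $I-C_P/\ln q$ is LP-achievable.

(b) On the real AWGN channel, there is a set of $q$ signal points with which the rate
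\[ \tfrac12\ln(1+P)-C_P/\ln q \]
is LP-achievable at average energy at most $P$.}
\end{theorem}

\begin{IEEEproof}
Let $X'$ be an independent copy of $X$. By Jensen's inequality,
\[ \imath\le\tfrac12\E_{X'}\|Y-X'\|^2\le\|Y\|^2+\E\|X\|^2. \]
Also $\Pr(\imath\le-z)\le e^{-z}$. Hence $V$ is bounded in terms of $\E\|X\|^4$ alone. For the signal sets in (a), this moment is $O(P^2)$, and Theorem~\ref{main} applies.

For (b), we use the equiprobable signal set of \cite{svt}. Let $\tilde X$ be Gaussian with mean zero and variance $P$. Divide the line into $q$ intervals that are equally likely for $\tilde X$, and let $X$ be the conditional mean of $\tilde X$ in its interval. With $\delta=\E(\tilde X-X)^2$, we have $\E X^2=P-\delta$ and $\E X^4\le3P^2$.

The bounded intervals have total length at most $2\sqrt{2PQ}$. The conditional variance on each unbounded interval is at most $P$. So $\delta\le(8Q+2)P/q$. By convexity, the relative entropy $\Delta$ of $X+Z$ with respect to $\tilde X+Z$ is at most $\delta/2$. Therefore
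\[ I=\tfrac12\ln(1+P)-\frac{\delta}{2(1+P)}-\Delta\ge\tfrac12\ln(1+P)-\delta. \]
Theorem~\ref{main} now gives the rate. Each transmitted symbol is uniform by Lemma~\ref{glue}, so the average energy is $\E X^2\le P$.
\end{IEEEproof}

\begin{remark}
For prime $q$ and the natural $q$-PSK labeling, adding $d_i$ only rotates the plane. In this case one may take ${\bf d}={\bf 0}$.
\end{remark}

\subsection{The AWGN channel at a fixed signal spacing}

The codes above carry a bounded amount of information per symbol. In high-order modulation one keeps the signal spacing fixed instead, so that $I=\ln q-O(1)$. Theorem~\ref{main} gives nothing in this regime, but a single check can serve as the tree.

\begin{theorem}\label{high}
{\em Fix $\kappa>0$. For every sufficiently large prime power $q$, and every set of $q$ signal points in one or two dimensions with minimum distance at least $\kappa$, the rate
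\[ I-C_\kappa\,\frac{\ln\ln q}{\sqrt{\ln q}} \]
is LP-achievable at unit noise variance, where $C_\kappa$ depends only on $\kappa$.}
\end{theorem}

\begin{IEEEproof}
Put $\jmath=Q-\imath\ge0$ and $h=\E\jmath=Q-I$. The sum of $e^{-\|Y-x\|^2/2}$ over the signal points $x$ is bounded in terms of $\kappa$. Thus $e^\jmath\le O_\kappa(1)e^{\|Z\|^2/2}$, and $\E e^{\jmath/2}$ is bounded. It follows that there is a constant $C\ge1$, depending only on $\kappa$, with $h\le C$ and
\[ \E e^{\rho\jmath}\le\exp(\rho h+C\rho^2),\qquad0\le\rho\le1/4. \]

For a constant $K\ge1$, put $\epsilon=K\ln Q/\sqrt Q$, $m=\lfloor Q/(h+\epsilon)\rfloor$ and $\rho=\epsilon/(2C)$. Let $\mathcal B$ be the code $v_1+\dots+v_m=0$. In Lemma~\ref{glue}, take one index for each of the first $m-1$ coordinates, with
\[ k=2\lceil Q^2\rceil,\quad\tau=1/m,\quad A=\max_{{\bf v}\ne{\bf 0}}(1-\lambda({\bf v}))_+. \]
A nonzero word is nonzero in at least one of these coordinates, and $\lambda({\bf v})\ge1-A$. So (\ref{dom}) holds.

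At most $(q-1)^{w-1}$ words have a given support of size $w\ge1$. Summing (\ref{first}) over the supports gives
\[ \E_g\sum_{{\bf v}\ne{\bf 0}}e^{-\lambda({\bf v})}\le\frac1{q-1}\prod_{i=1}^me^{\jmath_i}. \]
By Jensen's inequality and $Q\ge m(h+\epsilon)$,
\[ \E e^{\rho A}-1\le(2e)^\rho e^{-\rho m\epsilon+Cm\rho^2}\le2e^{-m\epsilon^2/(4C)}. \]

For large $q$ we have $m\epsilon^2\ge K^2\ln^2Q/(2C)$ and $\rho\tau\ge Q^{-3}$. Take $r=\lceil4\log_2Q\rceil$. Then $2^r\rho\tau\ge Q\ge\ln(8k^2)$ and $r\ln(4k)=O(\ln^2Q)$. So (\ref{cond}) holds when $K$ is large enough in terms of $C$. The resulting rate is at least
\[ Q-Q/m-3Q/k\ge I-\epsilon-O_\kappa(1/Q). \]
\end{IEEEproof}

\section{Conclusions}

This paper examined how the rate lost to pseudocodewords depends on the field size. On the AWGN channel the loss tends to zero as $q$ grows, both at a fixed signal-to-noise ratio and at a fixed signal spacing. On the $q$-ary symmetric channel with a fixed error probability, it remains at least a fixed fraction of the capacity.

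The order $V/\ln q$ was shown to be optimal only in the worst case over channels. Whether $1/\ln q$ is optimal on the AWGN channel itself remains an open problem. The constants were not optimized, and the required fields are far larger than those used in practice. The results concern graph-cover pseudocodewords, and it would be useful to know whether min-sum decoding of the same graphs attains the same rates.

\end{document}
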